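# The Price of Approximate Invariance to Subpixel Translation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burges showed that a $C^1$ function of a cyclic column of $n$ pixels, if unchanged by every linearly interpolated shift, depends only on the pixel sum. We determine what survives when an error $\varepsilon=e^{-L}$ is allowed. Consider uniformly independent features near an image whose Fourier coefficients are polynomially bounded above and below. For $\log n\ll L\ll n$, it is necessary and sufficient to discard $(4/\pi^2+o(1))L\log(n/L)$ degrees of freedom. The lower bound covers arbitrary nonlinear features. We find the whole trade-off up to polynomial factors in the error. The collapse to a single feature occurs only at $\varepsilon=e^{-4Gn/\pi+O(\log n)}$, where $G$ is Catalan's constant.

## Field

This work concerns preprocessors that make a learning machine insensitive to translation by a fraction of a pixel.

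## Background

Burges gave two results for a cyclic column of $n$ pixels shifted by linear interpolation (C.J.C. Burges, *Incorporating invariances by preprocessing for kernel-based methods*, EP 0 867 831 A2, 1998). Invariance to first order in the shift costs one degree of freedom. Exact invariance under all shifts costs $n-1$, which is his no-go theorem. As a substitute he proposed *additive invariants*, which a shift changes by an amount independent of the image.

Other constructions of invariant kernels are available (see B. Haasdonk and H. Burkhardt, *Machine Learning* 68, 2007). Exact invariance is possible under band-limited interpolation, for which the shifts form a group (see H. Michaeli, T. Michaeli and D. Soudry, *Alias-free convnets*, arXiv:2303.08085, who treat other interpolation rules empirically). We know of no earlier determination of the cost of a prescribed error under local interpolation.

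Several of our tools are borrowed.

- Taking logarithms of Fourier coefficients is homomorphic filtering (A. Oppenheim, R. Schafer and T. Stockham, *Proc. IEEE* 56, 1968). Burges's integrals have this form.
- The Borsuk–Ulam theorem is a standard way to bound nonlinear widths (R. DeVore, R. Howard and C. Micchelli, *Manuscripta Math.* 63, 1989).
- Numerical ranks $O(\log n\log(1/\varepsilon))$ for structured matrices appear in B. Beckermann and A. Townsend, arXiv:1609.09494. The constant $e^{4G/\pi}\approx3.21$ governs the conditioning of Hankel matrices (B. Beckermann, *Numer. Math.* 85, 2000).
- Lemma 4 uses constrained equilibrium measures (E. Rakhmanov, *Sb. Math.* 187, 1996; V. Buyarov and E. Rakhmanov, *Sb. Math.* 190, 1999; B. Beckermann and A. Gryson, *Constr. Approx.* 32, 2010). We prove the estimate we need but claim no novelty for its method.
- Theorem 4 unwraps phases by high-order differences, as in A. Bhandari, F. Krahmer and R. Raskar, *On unlimited sampling*, SampTA 2017.

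## Summary

Near an image with polynomially bounded Fourier coefficients and reciprocals, the no-go theorem is exponentially fragile. Suitably chosen additive invariants keep almost all degrees of freedom and are almost exactly invariant. No other preprocessor of the same sensitivity improves their error by more than a polynomial factor.

We also count the shifts needed to identify two such images, extend the leading term to two standard cubic interpolation rules, and construct one preprocessor that works for most images of a distribution.

## Detailed Description

### Introduction

Indices are taken modulo $n$, and $n$ is large. The shifts are

$$(T_\alpha x)_j=(1-\alpha)x_j+\alpha x_{j+1},\qquad 0\le\alpha\le1. \tag{1}$$

Let $\hat x_k=n^{-1/2}\sum_jx_je^{-2\pi ijk/n}$ for $-n/2<k\le n/2$. Put $\phi_k=\pi k/n$, $s=1-2\alpha$ and $p_\alpha(z)=1-\alpha+\alpha z$. Then $T_\alpha$ multiplies $\hat x_k$ by

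$$p_\alpha(e^{2i\phi_k})=e^{i\phi_k}(\cos\phi_k-is\sin\phi_k). \tag{2}$$

Fix $A\ge1$. Implied constants depend only on $A$, and $a\lesssim b$ means $a\le n^{O(1)}b$. Vector norms are Euclidean.

**Definition:** An image $x^*$ is *nondegenerate* if $n^{-A}\le|\hat x^*_k|\le n^A$ for all $k$. A *test ball* is a closed ball $B$ with nondegenerate centre $x^*$ and radius $\varrho\in[n^{-A-5},n^{-A}/2]$.

A uniformly random image in $[0,1]^n$ is nondegenerate for $A=3$ with probability at least $1-2n^{-3/2}$. To see this, condition on all pixels except $x_0$ and take a union bound over $k$.

**Definition:** A map $\Phi:\mathbb R^n\to\mathbb R^m$ *retains $m$ degrees of freedom* on $B$ if it is $C^1$ near $B$ and all $m$ singular values of its Jacobian $\Phi'$ are at least $1$ on $B$. Its *error* is

$$\operatorname{err}(\Phi)=\sup_{x\in B,\ 0\le\alpha\le1}|\Phi(T_\alpha x)-\Phi(x)|.$$

Let $E(m)$ be the infimum of the error over these maps. Let $r(\varepsilon)$ be the least $n-m$ for which one has error at most $\varepsilon$.

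The Jacobian condition makes the independence of integrals quantitative, and prevents the error from being reduced by rescaling. The shifts range over a whole pixel and need not stay in $B$.

Let $K(t)=\int_0^{\pi/2}(1-t^2\sin^2\theta)^{-1/2}d\theta$ and $K_c(t)=K(\sqrt{1-t^2})$. Define an increasing function $\Psi$ by

$$\rho=\frac4{\pi^2}\int_0^\kappa K_c(t)\,dt,\qquad \Psi(\rho)=\frac2\pi\int_0^\kappa K(t)\,dt,\qquad 0\le\kappa\le1. \tag{3}$$

The classical values $\int_0^1K_c=\pi^2/4$ and $\int_0^1K=2G$ show that $\Psi$ maps $[0,1]$ onto $[0,4G/\pi]$. Both integrands are at least $\pi/2$ and have only logarithmic singularities. Hence $\Psi$ and $\Psi^{-1}$ have modulus of continuity $O(t\log(2/t))$, a fact we use freely.

**Theorem 1:** For every test ball and $2\le m\le n-2$,

$$\log E(m)=-n\,\Psi(1-m/n)+O(\log n). \tag{4}$$

The upper bound is achieved by features that, on $B$, are additive invariants, have Jacobian norm at most $4n^{2A}$, and solve Burges's equation $\sum_j(x_{j+1}-x_j)\partial_j\Phi=0$.

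**Corollary:** If $\varepsilon=e^{-L}$ and $1\le L\le n$, then $r(\varepsilon)=n\Psi^{-1}(L/n)+O(\log^2n)$. In particular,

$$r(\varepsilon)=\frac4{\pi^2}L\log\frac nL+O(L+\log^2n). \tag{5}$$

**Proof:** Deleting a feature shows that $E$ is nondecreasing, so (4) can be inverted. For (5), use $K(t)=\pi/2+O(t^2)$ and $K_c(t)=\log(1/t)+O(1)$ near $0$. ∎

### A Simple Example

By (2), a shift adds $\frac12\log(1-4\alpha(1-\alpha)\sin^2\phi_k)$ to $\log|\hat x_k|$. In the feature $\log|\hat x_2|-4\log|\hat x_1|$ the leading terms cancel, so every shift changes it by $O(n^{-4})$.

The next four sections determine how far such cancellation can go and show that nothing else does substantially better.

### Additive Invariants with Small Offsets

Let $H=\{y\in\mathbb C^n:y_{-k}=\bar y_k\}$. This is a real Euclidean space of dimension $n$, with $\langle c,y\rangle=\sum\bar c_ky_k$. Let $H_0$ be the subspace $y_{n/2}=0$ for even $n$, and $H_0=H$ for odd $n$. Define

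$$\ell(x)_k=\log(\hat x_k/\hat x^*_k),\qquad \gamma(\alpha)_k=\log p_\alpha(e^{2i\phi_k}),\qquad f_c(\alpha)=\langle c,\gamma(\alpha)\rangle.$$

For $|k|<n/2$ we use the branch with imaginary part in $(\phi_k-\pi,\phi_k+\pi)$. For $k=n/2$ we use the logarithm of the absolute value. Note that $\gamma(\alpha)_0=0$ and $\gamma(0)=0$.

On $B$ we have $|\hat x_k/\hat x_k^*-1|\le1/2$. Thus $\ell$ is injective there, and its Jacobian has singular values in $[\frac23n^{-A},2n^A]$. Also $\ell(B)$ contains the ball $|y|\le R$, where $R=\varrho n^{-A}/2$. Put

$$w(m)=\min_{C\subset H_0,\ \dim C=m}\ \ \max_{c\in C,\ |c|=1}\ \max_\alpha|f_c(\alpha)|.$$

**Lemma 1:** $E(m)\le2n^Aw(m)$.

**Proof:** For $x\in B$ and $|k|<n/2$, we have $|\operatorname{Im}\ell(x)_k|\le\pi/6$ and $|\operatorname{Im}\gamma(\alpha)_k-\phi_k|<\pi/2$. No branch cut is reached, so

$$\ell(T_\alpha x)_k=\ell(x)_k+\gamma(\alpha)_k. \tag{6}$$

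Let $\Pi_C$ be the orthogonal projection onto a minimizing $C\cong\mathbb R^m$. Take $\Phi=2n^A\Pi_C\ell$, extended by zero where a needed logarithm is undefined. Its singular values on $B$ lie in $[1,4n^{2A}]$, and a shift adds $2n^A\Pi_C\gamma(\alpha)$ to it. ∎

### A Lower Bound for All Preprocessors

Let $n^{-O(1)}\le\delta<1/4$, and let $I_\delta=[0,\frac12-\delta]\cup[\frac12+\delta,1]$. By (2), $|\gamma'|\lesssim1$ on $I_\delta$. Let $\|c\|_\delta$ be the larger of the oscillations of $f_c$ on the two components of $I_\delta$, and put

$$w_\delta(m)=\min_{C\subset H,\ \dim C=m}\ \ \max_{c\in C,\ |c|=1}\|c\|_\delta.$$

Part (a) below assumes no regularity of $\Phi$. It applies, for example, to the feature map of any positive definite kernel.

**Lemma 2:** (a) Let $\Phi$ map $\mathbb R^n$ into a metric space, with the error measured in that metric. Let $Y$ be a continuous map from the closed unit ball of $\mathbb R^m$ into $\{y\in H:|y|\le R/8\}$. Suppose that $\Phi(\ell^{-1}Y(u))$ and $\Phi(\ell^{-1}Y(-u))$ are at distance at least $\lambda$ whenever $|u|=1$. Then $\operatorname{err}(\Phi)\gtrsim\lambda w_\delta(m)$.

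(b) $E(m)\gtrsim w_\delta(m)$.

**Proof:** Assume $w_\delta(m)>0$. We shall join some pair $Y(-u),Y(u)$ exactly, by a controlled number of small steps.

*Steps.* Put $\eta=R/(16n)$. Choose $h\gtrsim1$ with $1/h$ an integer and $h\sup_{I_\delta}|\gamma'|\le\eta$. Let $D$ consist of the vectors $\gamma(\alpha)-\gamma(\beta)$ with $|\alpha-\beta|\le h$ and $\alpha,\beta$ in the same component of $I_\delta$. Then $D=-D$, and its elements have norm at most $\eta$.

If $x,x'\in B$ and $\ell(x')-\ell(x)$ is such a vector, then $T_\beta x'=T_\alpha x$. This holds also at $k=n/2$, since $p_\alpha(-1)$ and $p_\beta(-1)$ have the same sign. So one step changes $\Phi$ by at most $2\operatorname{err}(\Phi)$.

*A subspace of cheap directions.* Choose a basis $v_1,\dots,v_J\in D$ of the span of $D$ with maximal volume, and let $Xa=\sum a_jv_j$. By Cramer's rule, every element of $D$ has coordinates of modulus at most $1$ in this basis. Hence

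$$\|c\|_\delta\le h^{-1}\max_{v\in D}|\langle c,v\rangle|\le h^{-1}\sqrt n\,|X^Tc|.$$

By the minimax principle, the $m$th smallest eigenvalue of $XX^T$ is at least $\sigma^2$, where $\sigma=hw_\delta(m)/\sqrt n$. So there is a subspace $V\subset\operatorname{span}D$ of dimension $n-m+1$, with a linear map $v\mapsto a$ on it, such that $v=Xa$ and $|a|\le|v|/\sigma$.

*Replacing a vector by steps.* Write $v_j=\gamma(\alpha_j)-\gamma(\beta_j)$. For $0\le t\le1$, let $v_j(t)=\gamma(\beta_j+t(\alpha_j-\beta_j))-\gamma(\beta_j)\in D$. With braces denoting the fractional part, define

$$W(v)=\sum_j\operatorname{sgn}(a_j)\Big(\lfloor|a_j|\rfloor\,v_j+v_j(\{|a_j|\})\Big). \tag{7}$$

This map is continuous and odd, and $|W(v)-v|\le2n\eta=R/8$. Each $W(v)$ is a sum of at most $\sqrt n|v|/\sigma+n$ steps.

Order these steps by scheduling the $q$th copy of $\pm v_j$ at time $q/|a_j|$ and placing the fractional steps last. At time $t$ the partial sum of full steps is within $n\eta$ of $tv$. Consequently every partial sum is within $R/8$ of the segment $[0,v]$.

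*An antipodal pair.* The boundary of $\{|u|\le1\}\times\{v\in V:|v|\le R/2\}$ is a centrally symmetric $n$-sphere. The continuous odd map

$$(u,v)\mapsto Y(u)-Y(-u)-W(v)\in H$$

vanishes somewhere on it, by the Borsuk–Ulam theorem. If $|v|=R/2$, then $|W(v)|\ge3R/8>|Y(u)-Y(-u)|$. So the zero has $|u|=1$.

The steps of $W(v)$ now lead from $Y(-u)$ to $Y(u)$ inside $|y|\le R$. Therefore

$$\lambda\le2\operatorname{err}(\Phi)\,\big(\sqrt nR/\sigma+n\big).$$

Since $\sigma\lesssim1$, this proves (a).

For (b), let $\Phi$ retain $m$ degrees of freedom. The pseudoinverse of $\Phi'$ is continuous on $B$ and has norm at most $1$. Approximate it by a smooth matrix field $P$ with $\|P\|\le2$ and $\|\Phi'P-I\|\le1/2$.

For $|u|\le1$, let $x(u)$ be the solution of $\dot x=P(x)u$, started at $x^*$, at time $\lambda=Rn^{-A}/32$. Then $Y(u)=\ell(x(u))$ is continuous and $|Y(u)|\le R/8$. For $|u|=1$, integration gives $\langle u,\Phi(x(u))-\Phi(x^*)\rangle\ge\lambda/2$. Adding the same inequality for $-u$ gives $|\Phi(x(u))-\Phi(x(-u))|\ge\lambda$. Now apply (a). ∎

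### The Relation with a Cauchy Matrix

Let $\mathcal N=\{k:|k|<n/2\}$, $N=|\mathcal N|$ and $\tau_k=\tan(\phi_k/2)$. Then $1-|\tau_k|\ge1/n$ on $\mathcal N$. Let $\mu_1\le\dots\le\mu_N$ be the eigenvalues of

$$\Gamma=\Big(\frac1{1-\tau_j\tau_k}\Big)_{j,k\in\mathcal N}.$$

This matrix is real and commutes with the reflection $k\mapsto-k$. It therefore has the same eigenvalues on the real space $H'=\{b\in\mathbb C^{\mathcal N}:b_{-k}=\bar b_k\}$. From now on, $\Lambda=64n^4$ and $\delta=1/(16\Lambda)$.

**Lemma 3:** For $2\le m\le n-2$, we have $w(m)\lesssim\sqrt{\mu_{m+1}}$ and $w_\delta(m)\gtrsim\sqrt{\mu_{m-1}}$.

**Proof:** For $b\in H'$, put

$$Q_b(s)=\sum_{k\in\mathcal N}\frac{b_k}{\cos\phi_k-is\sin\phi_k}.$$

This function is real on $[-1,1]$. Let $\|Q_b\|$ be its maximum modulus there. We first show that

$$\|Q_b'\|\le\Lambda\|Q_b\|,\qquad \sqrt{b^*\Gamma b}\le\|Q_b\|\lesssim\sqrt{b^*\Gamma b}. \tag{8}$$

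With $s=(z+1/z)/2$ and $|z|=1$,

$$\frac1{\cos\phi_k-is\sin\phi_k}=\frac{1+\tau_k^2}{(1-i\tau_kz)(1-i\tau_k/z)}=\sum_{j\in\mathbb Z}(i\tau_k)^{|j|}z^j. \tag{9}$$

Multiplying $Q_b$ by the Blaschke product with zeros $i\tau_k$ makes it analytic in $|z|\le1$. For $1-1/(4n^2)\le|z|\le1$, each Blaschke factor has modulus at least

$$\frac{|z|-|\tau_k|}{1-|\tau_k||z|}\ge1-\frac1{2n}.$$

The product is then at least $1/2$ in modulus, so the maximum principle gives $|Q_b|\le2\|Q_b\|$ on this annulus. Its image in the $s$-plane contains every point within $1/(32n^4)$ of $[-1,1]$. Cauchy's estimate gives the first inequality in (8).

It follows that $|Q_b|\ge\|Q_b\|/2$ on some interval of length $1/(2\Lambda)$. By (9) and Parseval's identity, the mean of $Q_b(\cos\theta)^2$ lies between $b^*\Gamma b$ and $2b^*\Gamma b$. These two facts give the rest of (8).

Next, (2) gives

$$\frac{d\gamma_k}{ds}=\frac{-i\sin\phi_k}{\cos\phi_k-is\sin\phi_k},\qquad s\frac{d\gamma_k}{ds}=1-\frac{\cos\phi_k}{\cos\phi_k-is\sin\phi_k}. \tag{10}$$

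For the upper bound, take $b\in H'$ with $b_0=0$. Define $c\in H_0$ by $c_0=0$ and $\bar c_k=ib_k/\sin\phi_k$. Then $|c|\ge|b|$ and $df_c/ds=Q_b$. Since $f_c$ vanishes at $\alpha=0$,

$$\max|f_c|\lesssim\sqrt{b^*\Gamma b}. \tag{11}$$

Restrict $b$ to the span of the lowest $m+1$ eigenvectors, and impose $b_0=0$ and $Q_b(1)=0$. At least $m-1$ dimensions remain. To the resulting vectors $c$, adjoin the coordinate vector at $k=0$, for which $f_c=0$. This proves the bound on $w(m)$. The condition $Q_b(1)=0$ makes the features of Lemma 1 stationary at $\alpha=0$, which is Burges's equation.

For the lower bound, take $c\in H$ with $c_0=0$. By (10), $s\,df_c/ds=Q_b$, where

$$b_0=\sum_k\bar c_k,\qquad b_k=-\bar c_k\cos\phi_k\quad(0<|k|<n/2).$$

Here $|c|\lesssim|b|$, because $\cos\phi_k\ge1/n$ on $\mathcal N$ and $c_{n/2}$ can be recovered from $b_0$.

The interval on which $|Q_b|\ge\|Q_b\|/2$ has a subinterval of length $1/(8\Lambda)$ inside $|s|\ge2\delta$. There $df_c/ds$ has constant sign and modulus at least $\|Q_b\|/2$. Hence $\|c\|_\delta\gtrsim\sqrt{b^*\Gamma b}$. Every $m$-dimensional subspace of $H$ has at least $m-1$ dimensions with $c_0=0$, so the minimax principle finishes the proof. ∎

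### The Eigenvalues

**Lemma 4:** For $1\le m\le N$, we have $\log\mu_m=-2n\Psi(1-m/n)+O(\log n)$.

**Proof:** On $(-\pi/2,\pi/2)$, consider the kernel

$$g(\phi,\psi)=\log\left|\frac{\cos((\phi+\psi)/2)}{\sin((\phi-\psi)/2)}\right|.$$

It is the Green function of the unit disc at the points $\tan(\phi/2)$ and $\tan(\psi/2)$. It satisfies $0\le g\le\log(\pi/|\phi-\psi|)$, and its superlevel sets in $\psi$ are intervals.

*An explicit measure.* For $0<t<1$, the Green equilibrium measure of the interval $\{\cos\psi\ge t\}$ is the probability measure

$$d\omega_t=\frac{d\psi}{2K_c(t)\sqrt{\cos^2\psi-t^2}}.$$

Its potential $\int g(\phi,\psi)\,d\omega_t(\psi)$ equals $\pi K(t)/(2K_c(t))$ on that interval and is no larger elsewhere.

Here is a verification of this classical formula. The map $u=2\tau/(1+\tau^2)=\sin\phi$ takes the disc onto the plane slit along the real rays $|u|\ge1$. The integral

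$$\zeta(u)=\int_0^u\frac{dv}{\sqrt{(1-t^2-v^2)(1-v^2)}}$$

takes the upper half-plane onto a rectangle of base $2K_c$ and height $K$. Reflect $\pi(K-\operatorname{Im}\zeta)/(2K_c)$ across the real axis. The result vanishes on the rays, is constant on the interval, and is harmonic elsewhere. The jump of its normal derivative, divided by $2\pi$, is the density of $\omega_t$.

For $\rho$ and $\kappa$ related by (3), put $\nu=\frac4{\pi^2}\int_0^\kappa K_c(t)\,\omega_t\,dt$. This measure has mass $\rho$. Its potential $U$ satisfies $U\le\Psi(\rho)$, with equality where $\cos\phi\ge\kappa$. Its density is

$$\frac2{\pi^2}\int_0^{\min(\kappa,\cos\psi)}\frac{dt}{\sqrt{\cos^2\psi-t^2}}\le\frac1\pi,$$

with equality where $\cos\psi\le\kappa$.

*Rounding to the grid.* Give each $k\in\mathcal N$ the cell of length $\pi/n$ centred at $\phi_k$. Each cell has $n\nu$-mass at most $1$. Put $k$ in a set $S$ if $\lfloor n\nu((-\pi/2,\psi])\rfloor$ increases across its cell. Then add every $k$ with $\cos\phi_k<\kappa$. This adds at most two indices, because cells of mass $1$ were already selected.

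The number of selected nodes in any interval differs from its $n\nu$-mass by $O(1)$. In particular, $|S|=n\rho+O(1)$. We claim that, for every $k\in\mathcal N$,

$$\sum_{j\in S\setminus\{k\}}g(\phi_k,\phi_j)=nU(\phi_k)+O(\log n). \tag{12}$$

Truncate $g(\phi_k,\cdot)$ at height $\log n$. This changes no term on the left and changes $nU(\phi_k)$ by at most $2$. Integrating the $O(1)$ discrepancy over the superlevel intervals proves (12).

*Linear algebra.* The matrix $\Gamma$ is the Gram matrix of the functions $\chi_k(z)=1/(1-\tau_kz)$ in the Hardy space. By the Cauchy determinant formula, if $k\notin S'$,

$$\operatorname{dist}\big(\chi_k,\operatorname{span}_{j\in S'}\chi_j\big)^2=\frac1{1-\tau_k^2}\exp\Big(-2\sum_{j\in S'}g(\phi_k,\phi_j)\Big). \tag{13}$$

The prefactor lies in $[1,n]$.

For $k\notin S$ we have $U(\phi_k)=\Psi(\rho)$. Projection onto the span indexed by $S$ therefore writes $\Gamma$ as a matrix of rank $|S|$ plus a positive semidefinite matrix of trace $\lesssim e^{-2n\Psi(\rho)}$. Hence

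$$\mu_m\lesssim e^{-2n\Psi(\rho)}\qquad\text{if }m\le N-|S|.$$

Let $\Gamma_S$ be the principal submatrix indexed by $S$. The diagonal entries of $\Gamma_S^{-1}$ are the reciprocals of (13) with $S'=S\setminus\{k\}$. Since $U\le\Psi(\rho)$, their sum is $\lesssim e^{2n\Psi(\rho)}$. By interlacing,

$$\mu_m\gtrsim e^{-2n\Psi(\rho)}\qquad\text{if }m>N-|S|.$$

Either condition on $m$ can be met with some $\rho\in[0,1]$ within $O(1/n)$ of $1-m/n$. At the endpoints, note that $S$ is empty for $\rho=0$ and equals $\mathcal N$ for $\rho=1$. The continuity estimate for $\Psi$ completes the proof. ∎

**Proof of Theorem 1:** Lemmas 1–3 give $\sqrt{\mu_{m-1}}\lesssim E(m)\lesssim\sqrt{\mu_{m+1}}$, with features of the stated kind. Apply Lemma 4. ∎

### A Quantitative No-Go Theorem

An exact invariant takes the same value on two images if repeated shifts can make them equal. We now count the shifts required.

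**Theorem 2:** For any two nondegenerate images $x,y$ with equal pixel sums, there are shifts such that

$$T_{\alpha_1}\cdots T_{\alpha_M}x=T_{\beta_1}\cdots T_{\beta_M}y \tag{14}$$

and $M\lesssim e^{4Gn/\pi}$. Conversely, every test ball with centre $x$ contains an image $y$ of the same sum for which (14) forces $M\gtrsim e^{4Gn/\pi}$.

**Proof:** If $n$ is even and $\hat x_{n/2},\hat y_{n/2}$ have opposite signs, first apply $T_1$ to $x$ and $T_0$ to $y$. We can then choose $z\in H$ with $e^{z_k}=\hat y_k/\hat x_k$, $z_0=0$ and $|z|\lesssim1$.

Use the construction of Lemma 2 with $m=2$. By Lemmas 3 and 4, $\sigma\gtrsim e^{-4Gn/\pi}$. Since $\dim V=n-1$ and $\gamma(\alpha)_0=0$, both $V$ and the span of $D$ equal $\{v\in H:v_0=0\}$.

The map $v\mapsto z+v-W(v)$ sends the ball of radius $R/8$ about $z$ in $V$ into itself. Brouwer's theorem gives a $v$ in this ball with $W(v)=z$. So $z$ is a sum of $\lesssim e^{4Gn/\pi}$ steps, and exponentiating gives (14).

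For the converse, apply (12) with $\rho=1$, and (13) with $k=1$ and $S'=\mathcal N\setminus\{1,-1\}$. The omitted term $g(\phi_1,\phi_{-1})$ is at most $\log n$. We obtain a real vector $b$ with $b_1=1$, $b_{-1}=0$ and $b^*\Gamma b\lesssim e^{-8Gn/\pi}$.

Its odd part $b'$ obeys the same bound and has $|b'|\ge1/2$. Apply (11) to $-ib'\in H'$ and normalize. This gives a real unit vector $c\in H_0$ with $c_0=0$ and $\max|f_c|\lesssim e^{-4Gn/\pi}$.

The function $F(x)=\sum c_k\log|\hat x_k|$ is single-valued and remains defined under repeated shifts. Each $T_\alpha$ changes it by $f_c(\alpha)$. For $y=\ell^{-1}(Rc)$ we have $F(y)-F(x)=R$, so (14) requires $2M\max|f_c|\ge R$. ∎

### Other Interpolation Rules

Replace (1) by $(T_\alpha x)_j=\sum_qa_q(\alpha)x_{j+q}$, with finitely many real $C^1$ weights independent of $n$. Put $\tilde p_\alpha(z)=\sum_qa_q(\alpha)z^q$, and assume $\tilde p_0=1$ and $\tilde p_\alpha(1)=1$.

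**Definition:** The rule is *regular* if:

1. $\operatorname{Re}\big(e^{-i\phi}\tilde p_\alpha(e^{2i\phi})\big)>0$ for all $\alpha$ and $|\phi|<\pi/2$.
2. $\tilde p_\alpha(-1)$ vanishes exactly at $\alpha=1/2$, and both partial derivatives of $\tilde p$ are nonzero at $(1/2,-1)$.

Catmull–Rom and cubic Lagrange interpolation are regular. For both, the real part in condition 1 is $\cos\phi\,(1+2\alpha(1-\alpha)\sin^2\phi)$, which has a simple zero at $\pi/2$. Also $\tilde p_\alpha(-1)=(1-2\alpha)(1+t\alpha(1-\alpha))$, with $t=2$ and $t=2/3$ respectively.

**Theorem 3:** Formula (5) holds for every regular rule, every test ball and $1\le L\le n$. The implied constant may depend on the rule.

**Proof:** Tildes denote quantities belonging to the new rule. On a small closed interval $I$ about $1/2$, the implicit function theorem gives a real simple zero of $\tilde p_\alpha$ passing through $-1$. Thus

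$$\tilde p_\alpha=p_{a(\alpha)}\,u_\alpha,$$

where $a$ is a $C^1$ diffeomorphism fixing $1/2$ and $u_\alpha$ has no zero on the unit circle.

It follows that $|\tilde\gamma'|\lesssim1$ on $I_{\delta'}$ whenever $\delta'\ge n^{-O(1)}$. Conditions 1 and 2 supply the branch and sign properties used in Lemmas 1 and 2. Both lemmas therefore hold for the new rule.

Consider the following Laurent polynomials: $u_\alpha$ for $\alpha\in I$, $\tilde p_\alpha$ for $\alpha$ outside the interior of $I$, and $p_a$ for $a$ outside the interior of $a(I)$. They form a compact family with no zeros on the unit circle, so they share a zero-free annulus. Each member $u$ therefore has an expansion

$$\log u(e^{2i\phi})=2id_0\phi+\sum_{q\ne0}d_q(e^{2iq\phi}-1),$$

whose real coefficients decay exponentially, uniformly over the family.

Put $\theta=\varepsilon n^{-C_1}$, with $C_1$ a large constant. Let $Z\subset H_0$ be orthogonal to $(i\phi_k)_{k\in\mathcal N}$ and to $(e^{2iq\phi_k}-1)_{k\in\mathcal N}$ for $|q|\le C_2\log(n/\theta)$, with $C_2$ large. Its codimension in $H$ is $j=O(L+\log n)$. For unit $c\in Z$:

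- $\tilde f_c(\alpha)=f_c(a(\alpha))+O(\theta)$ on $I$;
- $\tilde f_c=O(\theta)$ outside the interior of $I$;
- $f_c=O(\theta)$ outside the interior of $a(I)$.

Let $\delta'$ be a small constant multiple of $\delta$. Then $\max|\tilde f_c|\le\max|f_c|+O(\theta)$, and the new seminorm of $c$ at $\delta'$ is at least $\|c\|_\delta-O(\theta)$. Intersecting subspaces with $Z$ gives, whenever the dimensions are in range,

$$\tilde w(m-j)\le w(m)+O(\theta),\qquad \tilde w_{\delta'}(m+j)\ge w_\delta(m)-O(\theta).$$

By Lemmas 1–4, $\tilde r(\varepsilon)=n\Psi^{-1}(L/n)+O(j+\log^2n)$. When a dimension is out of range, the corresponding bound is trivial. This proves (5). ∎

### An Illustrative Preprocessor

The features of Lemma 1 use the centre $x^*$ to select branches of the logarithm. Discarding $O(\log n)$ further dimensions removes this dependence. We return to linear interpolation.

**Theorem 4:** Let $1\le L\le n$, and fix any probability distribution on nondegenerate images. There is one Borel map $\Phi:\mathbb R^n\to\mathbb R^m$, with

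$$n-m\le n\Psi^{-1}(L/n)+O(\log^2n),$$

that has the following property. With probability at least $1-1/n$ over $x^*$, it retains $m$ degrees of freedom and has error at most $e^{-L}$ on the ball of radius $n^{-A-5}$ about $x^*$.

**Proof:** Put $d=\lceil\log_2(2\pi n^2)\rceil$ and $q=\lfloor n/2\rfloor-2d-1$. Let $\Delta$ be the forward difference in $k$.

The function $k\mapsto\log(1-\alpha+\alpha e^{2\pi ik/n})$ is analytic for $|\operatorname{Re}k|<n/2$, with imaginary part bounded by $\pi$. Computing Taylor coefficients from the imaginary part on circles of radius $2d$ bounds its $d$th derivative on $[1,q]$ by $2\pi d!/(2d)^d$. Hence

$$|\Delta^d\gamma(\alpha)_k|\le2\pi\,2^{-d}\le n^{-2},\qquad 1\le k\le q-d. \tag{15}$$

Given $\xi\in[0,2\pi)$, the preprocessor has three stages.

1. Choose arguments $\theta_k(x)$ of $\hat x_k$ for $1\le k\le q$. Take the first $d$ in $[0,2\pi)$, and choose the rest recursively so that $\Delta^d\theta_k\in[\xi,\xi+2\pi)$.
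2. Form $y(x)\in H$ with $y_0=\log|\hat x_0|$, with $y_k=\log|\hat x_k|+i\theta_k$ for $1\le k\le q$, and with $y_k=0$ for $|k|>q$.
3. Output $2n^A\Pi_{C'}y(x)$, or zero if a needed coefficient vanishes.

To define $C'$, use Lemmas 3 and 4 to choose $C\subset H_0$ of codimension at most $n\Psi^{-1}(L/n)+O(\log^2n)$, with $2n^A|\Pi_C\gamma(\alpha)|\le e^{-L}$ for all $\alpha$. Let $C'\subset C$ be orthogonal to all vectors of $H$ that vanish at $k=0$ and equal $iP(k)$ on $1\le k\le q$, for some real polynomial $P$ of degree below $d$. This imposes $O(d)$ conditions.

Choose $\xi$ uniformly and fix $x^*$. With probability at least $1-1/n$, every $\Delta^d\theta_k(x^*)$ is farther than $2n^{-2}$ from $\xi$ modulo $2\pi$. Suppose this happens.

Let $x$ lie in or sufficiently near the stated ball, and put $x'=T_\alpha x$. The numbers $\theta'_k=\theta_k(x^*)+\operatorname{Im}\ell(x')_k$ are arguments of $\hat x'_k$. By (6) and (15),

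$$|\Delta^d\theta'_k-\Delta^d\theta_k(x^*)|\le2^d|\ell(x)|+n^{-2}=O(n^{-3})+n^{-2}<2n^{-2}.$$

So $\Delta^d\theta'_k$ also lies in $[\xi,\xi+2\pi)$, and it must equal $\Delta^d\theta_k(x')$. The sequences $\theta'$ and $\theta(x')$ therefore differ by a polynomial of degree below $d$, which the projection removes. Thus

$$\Phi(x')=\Phi(x^*)+2n^A\Pi_{C'}\ell(x').$$

The proof of Lemma 1 now gives both required properties. By Fubini's theorem, some fixed $\xi$ works with probability at least $1-1/n$ over $x^*$. ∎

## Claims

For cyclic columns of $n$ pixels, and with the definitions above, we have proved the following.

1. Under linear interpolation, the least error of a preprocessor retaining $m$ degrees of freedom on a test ball is $\exp(-n\Psi(1-m/n)+O(\log n))$, for $2\le m\le n-2$.
2. For every regular rule and $\log n\ll L\ll n$, error $e^{-L}$ on a test ball costs $(4/\pi^2+o(1))L\log(n/L)$ degrees of freedom.
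3. Any two nondegenerate images of equal sum can be identified by $e^{4Gn/\pi+O(\log n)}$ linearly interpolated shifts, and every test ball contains a pair that needs this many.
4. Under linear interpolation and for $1\le L\le n$, one preprocessor achieves the optimal cost to within $O(\log^2n)$ dimensions around all but a fraction $1/n$ of a given distribution of nondegenerate images.

The polynomial factors in the error are not determined. Nothing is claimed near images with a vanishing Fourier coefficient, where logarithmic features, including Burges's, can be singular.
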